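# Which Classes Does Loss Re-weighting Confuse, and Until When? Prediction Dynamics of Unconstrained Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The early benefit of loss reweighting is observed in confusion matrices, but it has been explained through the singular values of an unconstrained features model. We compute the confusion matrices of that model under small Gaussian initialization. For STEP imbalance and all group weights other than inverse square-root ones, the predictions pass through three stages. They switch while the loss is flat, at explicit weighted means of consecutive feature-learning times. The mean is harmonic without reweighting and arithmetic with inverse-frequency weights. As a result, under-weighting the minorities delays perfect classification by a bounded factor, whereas over-weighting them delays it by a power of the imbalance ratio. We also identify a regime in which stopping early is necessary. With $k$ classes of distinct sizes and feature dimension $d$ of order $\log k$, square-root weights classify every class correctly early in training, and exactly $d+1$ classes at convergence.

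## I. Introduction

A common remedy for class imbalance gives each example of a class of size $n_c$ the weight $\omega_c=n_c^{-\gamma}$. In deep networks, the effect of these weights is strong at first and then fades [2]. Zhao and Thrampoulidis [1] document the early effect with confusion matrices. Without weights, a network first sorts out the majority classes, then separates majorities from minorities, and finally tells the minorities apart. They explain this with a small-scale model (SSM) in which three groups of singular values are learned at times $T_1<T_2<T_3$.

A prediction, however, is an argmax, and an argmax can be decided by terms too small to affect the loss or the limiting singular values. This suggests two questions:

> *Which classes does the SSM confuse, and until when?*
> *Does it ever classify better when stopped early than when trained to the end?*

Our contribution is to answer both for gradient flow from small random initialization. For the first, we show that the predictions are governed by cross terms between a learned feature and the next unlearned one. We determine the exact exponential rates of these terms, and hence the times at which the confusion matrix changes. For the second, we determine the terminal confusion matrix of a narrow model and compare it with the early one.

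Section II illustrates the gap between learning a feature and using it. Section III introduces the model and the relevant rates. Section IV contains the results. Appendix A discusses earlier work, and Appendix B proves the main theorem.

## II. Motivating Example

Consider two majority and two minority classes, trained without weights from the spectral initialization of [1]. The logits are
$$\big(a_1(t)u_1u_1^\top+a_2(t)u_2u_2^\top+a_3(t)u_3u_3^\top\big)Y,\qquad a_j(t)>0,$$
where $Y$ is the one-hot label matrix and
$$u_1\propto(1,-1,0,0),\qquad u_2\propto(1,1,-1,-1),\qquad u_3\propto(0,0,1,-1).$$
Every column has its unique maximum at the true label. So this trajectory classifies perfectly at all times, and it shows none of the three stages.

With random initialization the stages do appear, but at times $\tau_1,\tau_2$ that differ from the learning times. For imbalance ratio $100$, our formulas give the following values in units of $T_1$.

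| Weights | Features learned at | Groups separated at $\tau_1$ | All classes correct at $\tau_2$ |
|---|---|---|---|
| none | 1, 1.41, 10 | 1.17 | 2.47 |
| inverse frequency | 1, 1.41, 10 | 1.20 | 5.70 |

The two losses have the same learning times, yet the reweighted one takes more than twice as long to classify the training set.

## III. Small-Scale Model

### A. Model Description

**Loss.** Let $Y\in\{0,1\}^{k\times n}$ encode the labels $y_i$. Set $P=I-\frac1k\mathbf 1\mathbf 1^\top$, $Z=PY$ and $\Omega=\operatorname{diag}(\omega_{y_i})\succ0$. As in [1], the classifiers $W\in\mathbb R^{k\times d}$ and the free features $H\in\mathbb R^{d\times n}$ minimize
$$\mathcal L=\tfrac12\|(Z-WH)\Omega^{1/2}\|^2 .$$
Unmarked matrix norms are Frobenius norms. An example is *assigned* to the class with the largest logit, with ties broken arbitrarily.

**Dynamics.** With $\Theta=[W;H^\top]$, gradient flow reads
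$$\dot\Theta=\mathcal M(Z-WH)\,\Theta,\qquad \mathcal M(E):=\begin{bmatrix}0&E\Omega\\ \Omega E^\top&0\end{bmatrix}.\tag{1}$$
We take $\Theta(0)=e^{-\delta}G$, where $G$ has independent standard Gaussian entries and is held fixed as $\delta\to\infty$. Constants may depend on $G$ and on the problem data, but not on $\delta$ or $t$. The flow conserves $W^\top W-HH^\top=O(e^{-2\delta})$ and decreases $\mathcal L$. Hence $\Theta(t)$ is bounded uniformly in $t,\delta\ge0$.

**STEP imbalance.** Here $k\ge4$ is even, and the classes form two groups of $k/2$. Sizes and weights are constant within each group, and the two sizes have ratio $R>1$. Unless $\omega_c\propto n_c^{-1/2}$, we can name the groups $F$ (*fast*) and $S$ (*slow*) so that
$$\omega_F\sqrt{n_F}>\omega_S\sqrt{n_S}.$$
The majorities are fast for $\gamma<1/2$, and the minorities are fast for $\gamma>1/2$.

### B. Rates of Features and Rates of Cross Terms

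The matrix $Z$ has three kinds of features [1], [5]: contrasts within $F$, the contrast between $F$ and $S$, and contrasts within $S$. Their targets and weights are
$$z_1=\sqrt{n_F},\qquad z_2=\big(\sqrt{n_F/2},\sqrt{n_S/2}\big)^\top,\qquad z_3=\sqrt{n_S},$$
$$\Omega_1=\omega_F,\qquad \Omega_2=\operatorname{diag}(\omega_F,\omega_S),\qquad \Omega_3=\omega_S .$$
Define
$$\sigma_j=\|z_j\|,\qquad r_j=\|\Omega_jz_j\|,\qquad \alpha_j=z_j^\top\Omega_jz_j/\sigma_j,\qquad T_j=1/r_j .$$
Then $r_2^2=(r_1^2+r_3^2)/2$, so $r_1>r_2>r_3$. Feature $j$ grows at rate $r_j$ and is learned at time $T_j\delta$.

After feature $j$ is learned, the component of a later feature $i$ along the hidden directions of $j$ evolves at a different rate. Let
$$K_i(\alpha,\beta)=\begin{bmatrix}\alpha&-z_i^\top\Omega_i\\-\Omega_iz_i&\beta\,\Omega_i\end{bmatrix},\qquad \rho_{ji}=\lambda_{\min}\big(K_i(\alpha_j,\sigma_j)\big)\quad(j<i).$$
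Since $\lambda_{\min}(K_i(0,0))=-r_i$, we have $\rho_{ji}>-r_i$.

By the Perron–Frobenius theorem, the lowest eigenvalue of $K_i(\alpha,\beta)$ is simple and has a positive eigenvector. Pairing this eigenvector with the identity
$$K_i(\alpha_j,\sigma_j)\,[\sigma_j;z_i]=[\,z_j^\top\Omega_jz_j-z_i^\top\Omega_iz_i\,;\,0\,]$$
gives
$$\operatorname{sign}\rho_{ji}=\operatorname{sign}(n_F\omega_F-n_S\omega_S).\tag{2}$$

*Remark III.1.* Theorem IV.1 of [1] gives the middle feature the rate $\alpha_2$. Its proof takes the rows of $H(t)$ to remain in the row space of $Z$. This fails when $\omega_F\ne\omega_S$, because $\Omega_2z_2$ is then not parallel to $z_2$. The correct rate is $r_2$. The correction supports the message of [1], since square-root weights give $r_1=r_2=r_3$ exactly. We do not use that theorem.

## IV. Analysis

We (A) determine the confusion matrices under STEP imbalance, (B) treat square-root weights, (C) compare classification times across weights, and (D) show when early stopping is necessary.

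### A. Predictions under STEP Imbalance

**Theorem IV.1.** *Assume STEP imbalance, $d\ge k-1$ and $r_1>r_3$. For $j=1,2$, define*
$$\tau_j=\frac{(r_{j+1}+\rho_{j,j+1})\,T_j+r_{j+1}\,T_{j+1}}{2r_{j+1}+\rho_{j,j+1}}\in(T_j,T_{j+1}).\tag{3}$$
*With probability at least $1-\frac{k^2}{4}2^{-(d-k/2)/2}$, and with probability one if $k=4$, there is a class $c^*\in S$ with the following property. Fix $\tau>0$ outside $\{T_1,\tau_1,T_2,\tau_2,T_3\}$. For all large $\delta$, at time $t=\tau\delta$, every example from $F$ is classified correctly, and every example from $S$ is*

1. *assigned to a class in $F$, if $\tau<\tau_1$;*
2. *assigned to $c^*$, if $\tau_1<\tau<\tau_2$;*
3. *classified correctly, if $\tau>\tau_2$.*

The proof is in Appendix B. Its mechanism is a competition between two vanishing terms. For $\tau\in(T_j,T_{j+1})$, feature $j+1$ contributes informative logits of size $e^{-2\delta(1-r_{j+1}\tau)}$. It also has a random overlap with feature $j$. This overlap grows until $T_j$ and then evolves at rate $-\rho_{j,j+1}$, so it contributes misleading logits of size
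$$e^{-\delta(1-r_{j+1}T_j)}\,e^{-\delta\rho_{j,j+1}(\tau-T_j)} .$$
The two sizes agree at $\tau_j$. The main difficulty is to show that the overlap survives the nonlinear transition at $T_j$ and is not cancelled afterwards.

### B. Predictions under Square-Root Weights

The next two lemmas do not assume STEP imbalance.

**Lemma IV.2.** *Let $r=\|Z\Omega\|_{\rm op}$ and $x=e^{rt-\delta}$. Let $U_*$ be an orthonormal basis of the top eigenspace of $Z\Omega^2Z^\top=P\operatorname{diag}(n_c\omega_c^2)P$. There are $\beta>0$ and a standard Gaussian matrix $\Xi$ with $d$ columns such that, for $x\le1$,*
$$WH=\frac{x^2}{2r}\Big(U_*\Xi\Xi^\top U_*^\top Y\Omega+O(e^{-\beta t}+x^2)\Big).$$

*Proof.* We have
$$\tfrac12\tfrac{d}{dt}\|\Theta\|^2=\langle\Theta,\mathcal M(Z)\Theta\rangle-2\|WH\Omega^{1/2}\|^2\le r\|\Theta\|^2,$$
so $\Theta=O(x)$. Duhamel's formula then gives $\Theta=e^{-\delta}e^{t\mathcal M(Z)}G+O(x^3)$. The top eigenspace of $\mathcal M(Z)$ has the orthonormal basis $V=[U_*;\Omega Z^\top U_*/r]/\sqrt2$. Hence $\Theta=x\,(V\Xi+O(e^{-\beta t}+x^2))$ with $\Xi=V^\top G$. Multiplying the two factors proves the claim. ∎

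**Lemma IV.3.** *Let $g_1,\dots,g_m$ be independent $N(0,I_\nu)$ vectors with average $\bar g$, and let $\Gamma_{cc'}=\langle g_c-\bar g,g_{c'}-\bar g\rangle$. With probability at least $1-\frac{m^2}2 2^{-\nu/2}$, and almost surely if $m=2$, we have $\Gamma_{cc}>\Gamma_{c'c}$ for all $c\ne c'$.*

*Proof.* The vectors $a=g_c-g_{c'}$ and $b=(g_c+g_{c'})/2-\bar g$ are independent, with covariances $2I$ and $(\frac12-\frac1m)I$. Moreover, $\Gamma_{cc}-\Gamma_{c'c}=\|a\|^2/2+\langle a,b\rangle$. This is nonpositive with probability at most $\frac12\mathbb E e^{-\|a\|^2/4}=\frac12 2^{-\nu/2}$, and a union bound applies. If $m=2$, then $b=0$. ∎

**Proposition IV.4.** *Let $\omega_c=n_c^{-1/2}$, with any class sizes and any $d$. With probability at least $1-\frac{k^2}2 2^{-d/2}$, there is a constant $C$ such that every example is classified correctly throughout $C\le t\le\delta-C$.*

*Proof.* Here $Z\Omega^2Z^\top=P$. So $r=1$, and $U_*\Xi\Xi^\top U_*^\top$ has the law of $\Gamma$ with $m=k$ and $\nu=d$. Multiplication by $\Omega$ rescales each column by a positive number. The two lemmas now give the claim. ∎

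### C. Implications for Classification Times

Define the *classification delay* $D=\tau_2/T_1$, which is unchanged when all weights are rescaled. For $\gamma=1/2$, Proposition IV.4 shows that perfect accuracy is first reached at time $O(1)$, which is zero on the scale $\delta$.

**Corollary IV.5.** *Assume STEP imbalance and $\omega_c=n_c^{-\gamma}$.*

1. *If $\gamma=0$, then $\tau_j$ is the harmonic mean of $T_j$ and $T_{j+1}$, and*
$$D=\frac{2\sqrt R}{1+\sqrt{(R+1)/2}}<2\sqrt2 .$$
2. *If $\gamma=1$, then $\tau_j$ is the arithmetic mean of $T_j$ and $T_{j+1}$.*
3. *If $0\le\gamma<1/2$, then $D\to2\sqrt2$ as $R\to\infty$.*
4. *If $\gamma>1/2$, then $\frac13R^{\gamma-1/2}<D<R^{\gamma-1/2}$.*

*Proof.* For $\gamma=0$ we have $\alpha_j=r_j=\sigma_j$ and $\rho_{ji}=\sigma_j-\sigma_i$. For $\gamma=1$, (2) gives $\rho_{ji}=0$. Substituting into (3) proves the first two items.

For the third, rescale so that $n_S=\omega_S=1$. Then $r_3=1$, $r_1=R^{1/2-\gamma}\to\infty$, and $r_2\sim\alpha_2\sim r_1/\sqrt2$. Since $\alpha_2\le\sigma_2$, we have $|\rho_{23}-\alpha_2|\le1$. Hence $\tau_2\sim2/r_2$.

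For the fourth, $T_3/T_1=R^{\gamma-1/2}$ and $\rho_{23}<\omega_S\sigma_2<r_3$. Hence $T_3/3<\tau_2<T_3$. ∎

The spread of learning times, $T_3/T_1=R^{|\gamma-1/2|}$, is symmetric about $\gamma=1/2$. The classification delay is bounded on one side of $1/2$ and unbounded on the other. In particular, the $\sqrt R$ lag of the unweighted minority features does not produce a $\sqrt R$ lag in training accuracy.

### D. Implications for Early Stopping

If $d\ge k-1$, the converged model classifies perfectly, so stopping early cannot raise its training accuracy. We therefore turn to narrow models, and begin with the predictions of the truncated label matrix.

**Lemma IV.6.** *Let $q_1>\dots>q_k>0$. Let $u_1,\dots,u_{k-1}$ be unit eigenvectors of $P\operatorname{diag}(q)P$ in $\mathbf 1^\perp$, ordered by decreasing eigenvalue. For nonempty $I\subseteq\{1,\dots,k-1\}$, put $\pi_I=\sum_{j\in I}u_ju_j^\top$.*

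*(a) If $I=\{1,\dots,d\}$, column $c$ of $\pi_I$ has its unique maximum in row $\min(c,d+1)$.*

*(b) If neither $c-1$ nor $c$ lies in $I$, then $\pi_I(c',c)>\pi_I(c,c)$ for some $c'$.*

*Proof.* The equation $\sum_c1/(q_c-\mu)=0$ has one root $\mu_j$ in each interval $(q_{j+1},q_j)$. Substitution shows that these roots are the eigenvalues, and that we may take $u_j(c)=\nu_j/(q_c-\mu_j)$ with $\nu_j>0$ (see [13]). Thus
$$u_j(j+1)<\dots<u_j(k)<0<u_j(1)<\dots<u_j(j).\tag{4}$$
Also $\sum_ju_ju_j^\top=P$ and $\langle u_j,q\rangle=k\nu_j$, so $\sum_j\nu_ju_j=Pq/k$.

(a) First let $c\le d$ and $c'\ne c$. If $c'\le d+1$, then
$$\pi_I(c',c)=-\tfrac1k-\sum_{j>d}u_j(c)u_j(c')<0<\pi_I(c,c).$$
If $c'>d+1$, then (4) gives $u_j(c)\big(u_j(c)-u_j(c')\big)>0$ for every $j\le d$. So row $c$ is the unique maximum.

Now let $c\ge d+1$. If $c'>d+1$, then $u_j(c)\big(u_j(d+1)-u_j(c')\big)>0$ for every $j\le d$. If $c'\le d$, put $b_j=\nu_j\big(u_j(c')-u_j(d+1)\big)$. By (4), $b_j>0$ for $c'\le j\le d$, and $b_j<0$ otherwise. All the $b_j$ together sum to $(q_{c'}-q_{d+1})/k>0$, so $\sum_{j\le d}b_j>0$. The numbers $1/(\mu_j-q_c)$ are positive and increasing in $j\le d$. Therefore
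$$\pi_I(d+1,c)-\pi_I(c',c)=\sum_{j\le d}\frac{b_j}{\mu_j-q_c}\ge\frac{\sum_{j\le d}b_j}{\mu_{c'}-q_c}>0 .$$

(b) We have $\pi_I(c',c)=f(q_{c'})$, where
$$f(y)=\sum_{j\in I}\frac{\nu_j^2}{(q_c-\mu_j)(y-\mu_j)} .$$
The pole-free interval containing $q_c$ also contains its neighbours $q_{c\pm1}$, and $f$ is strictly convex there. If $1<c<k$, one neighbour therefore has a larger value. If $c\in\{1,k\}$, all poles lie on one side and $f$ increases toward them, so the single neighbour has a larger value. ∎

**Theorem IV.7.** *Let $1\le d\le k-1$. Suppose the numbers $q_c=n_c\omega_c$ are distinct, and index the classes so that $q_1>\dots>q_k$.*

*(a) For each $\delta$, almost surely, for all large $t$, every example of class $c$ is assigned to class $\min(c,d+1)$.*

*(b) Suppose the numbers $n_c\omega_c^2$ are also distinct. Consider the set of times $t\ge0$ at which more than $2d$ classes contain a correctly classified example. Almost surely, its Lebesgue measure stays bounded as $\delta\to\infty$.*

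*Proof.* (a) We use [11, Thm. 39]: if $XX^\top$ is invertible, gradient flow on $\frac12\|T-WHX\|^2$ converges to a global minimizer from almost every initialization. Take $X=\Omega^{1/2}$ and $T=Z\Omega^{1/2}$. Since $TT^\top=P\operatorname{diag}(q)P$, the Eckart–Young theorem gives $WH\to\pi_{\{1,\dots,d\}}Y$. Now apply Lemma IV.6(a).

(b) Consider a critical point with $WH\ne0$, and let $\pi$ project onto the column space of $WH$. The equation $W^\top(Z-WH)=0$ gives $WH=\pi Z$. The equation $(Z-WH)\Omega H^\top=0$ then gives $(I-\pi)Z\Omega Z^\top\pi=0$. Hence $WH=\pi_IY$ with $1\le|I|\le d$.

Let $\mathcal O$ be the open set of parameters for which at least $k-2d$ classes have all their examples strictly misclassified. By Lemma IV.6(b), every critical point with $WH\ne0$ lies in $\mathcal O$.

In Lemma IV.2, $U_*$ is now a single vector. Apply Lemma IV.6(a) with $d=1$ to the sorted numbers $n_c\omega_c^2$. For a large constant $C$, it shows that only two classes are predicted on $[C,\delta/r-C]$. Lemma IV.2 also gives, at time $\delta/r-C$,
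$$\mathcal L=\mathcal L(0,0)-\langle Z\Omega,WH\rangle+O(x^4)\le\mathcal L(0,0)-c_0,$$
with $c_0>0$ independent of large $\delta$.

From then on, the flow stays in a fixed compact set on which $\mathcal L\le\mathcal L(0,0)-c_0$. The part of this set outside $\mathcal O$ is compact and has no critical point, so $\|\nabla\mathcal L\|$ is bounded below there. Since $\int\|\nabla\mathcal L\|^2dt\le\mathcal L(0,0)$ over this period, the time spent there is bounded. ∎

For example, take $n_1>\dots>n_k$, $\omega_c=n_c^{-\gamma}$ and $d=\lceil5\log_2k\rceil$, with $k$ large. The results above have three consequences.

1. **Stopping early works.** With $\gamma=1/2$ and probability at least $1-k^{-1/2}$, balanced training accuracy equals $1$ on a window of length $\delta-O(1)$.
2. **Convergence erases the benefit.** Every $\gamma<1$ ends with the same confusion matrix as $\gamma=0$. Its balanced accuracy is $(d+1)/k$.
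3. **Other exponents have no long window.** For $\gamma\notin\{1/2,1\}$, balanced accuracy exceeds $2d/k$ only for a total time $O(1)$.

## V. Future Work

Our results concern training predictions under square loss, and those on intermediate times assume vanishing initialization. We have not tested the switching times on deep networks. Theorem IV.1 uses equal sizes within each group, so nearly equal sizes need a separate analysis. Theorem IV.7 excludes $\gamma=1$. In that case every rank-$d$ projection within $\mathbf 1^\perp$ gives a global minimum, and we do not know which one the flow selects.

## Appendix A. Background on Dynamics and Predictions

**Learning times.** Sequential learning of singular modes goes back to [3], [4]. Martin, Bach and Biroli [8] treat a random initialization through a closed-form solution, which requires whitened inputs and an isotropic imbalance between the layers. Reweighting breaks the first condition, and Gaussian initialization breaks the second. For general inputs, greedy low-rank learning is studied in [10], and the learning times $1/r_j$ agree with the formula conjectured in [9]. We borrow from this literature the idea of following limiting orbits from one saddle to the next.

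**Accuracy.** The closest work is that of Gusev, Golikov and Yarotsky [6]. They show that the training accuracy of linear networks at vanishing initialization can rise, fall into a degenerate phase, and later recover. The poor accuracy on our first plateau is an instance of that degeneracy. Yang et al. [7] show that off-diagonal terms grow and are then suppressed in a symmetric two-layer model, causing nonmonotone test loss. To our knowledge, the switching times (3) and their dependence on the weights are new.

**Terminal solutions.** The description of critical points by spectral projections is classical [12]. Minority collapse was identified in [14], and the geometry of regularized square-loss minimizers under imbalance is described in [15], [16]. Lemma IV.6 adds the label that each class receives under the centered, weighted loss. Lemma IV.3 is a standard type of separation estimate [17].

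## Appendix B. Analysis Details

We prove Theorem IV.1. Throughout, $o(1)$ refers to $\delta\to\infty$.

### A. Block Structure

Let $p=k/2-1$. Let $U_F,U_S\in\mathbb R^{k\times p}$ be orthonormal bases of the zero-sum vectors supported on $F$ and on $S$, and let $u=(\mathbf 1_F-\mathbf 1_S)/\sqrt k$. We use the following orthonormal bases.

| Block | In $\mathbb R^k$ | In $\mathbb R^n$ | Block $Z_i$ of $Z$ |
|---|---|---|---|
| 1 | $U_F$ | $Y^\top U_F/\sqrt{n_F}$ | $z_1I_p$ |
| 2 | $u$ | $Y^\top\mathbf 1_F/\sqrt{n_Fk/2}$ and $-Y^\top\mathbf 1_S/\sqrt{n_Sk/2}$ | $z_2^\top$ |
| 3 | $U_S$ | $Y^\top U_S/\sqrt{n_S}$ | $z_3I_p$ |
| 4 | $\mathbf 1/\sqrt k$ | zero-sum vectors within single classes | $0$ |

In these bases, $Z$ is block diagonal and $\Omega$ is diagonal. Write $\Theta_i=[W_i;H_i^\top]$ for the rows of $\Theta$ in block $i$. The three rows of $\Theta_2$ are $w^\top,h_F^\top,h_S^\top$. Let $Z^{(j)}$ be $Z$ with all blocks after the $j$-th set to zero.

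Block $i\le3$ consists of $p_i$ *copies* of the system with target $z_i$ and weights $\Omega_i$, where $(p_1,p_2,p_3)=(p,1,p)$. For a matrix $M$ with $p_i$ rows, $M\otimes v$ denotes the block whose $m$-th copy is the vector $v$ times row $m$ of $M$.

With $A=H\Omega H^\top$ and $B=W^\top W$, equation (1) becomes
$$\dot\Theta_i=-\mathcal K_i(A,B)\Theta_i:=\mathcal M(Z_i)\Theta_i-[W_iA;\ \Omega H_i^\top B].\tag{5}$$
Here and below, $\Omega$ is restricted to the relevant blocks. The operator $\mathcal K_i(A,B)$ is self-adjoint and at least $-r_i$, where $r_4=0$. If $A\xi=\alpha\xi$ and $B\xi=\beta\xi$, it acts on each copy in $\Theta_i\xi$ as $K_i(\alpha,\beta)$. The lower bound gives
$$\Theta_i(t)=O(x_i(t)),\qquad x_i(t):=e^{r_it-\delta}.\tag{6}$$

Let $v_i$ be the positive unit eigenvector of $K_i(0,0)$ for the eigenvalue $-r_i$. The projection of block $i$ of $G$ onto the top eigenspace of $\mathcal M(Z_i)$ is $\Xi_i\otimes v_i$. The matrices $\Xi_i\in\mathbb R^{p_i\times d}$ are independent and standard Gaussian.

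Let $\Pi_j$ project $\mathbb R^d$ onto the span of the rows of $\Xi_1,\dots,\Xi_j$, with $\Pi_0=0$ and $\Pi_j^\perp=I-\Pi_j$. Almost surely, $\Pi_j$ has rank $\ell_j=p_1+\dots+p_j$. Put $t_j=T_j\delta$ and $t_0=0$.

We prove the following statement by induction for $j=0,1,2$.

**(P$_j$)** *There is a matrix $\Theta^{(j)}$, independent of $\delta$ and supported on the first $j$ blocks, with logits $Z^{(j)}$ and row space $\operatorname{range}\Pi_j$. If $t-t_j\to\infty$ and $t\le t_{j+1}-C$, then*
$$\Theta_{\le j}(t)=\Theta^{(j)}+O(x_{j+1}^2)+o(1),$$
$$\Theta_i(t)/x_i=(\Xi_i\Pi_j^\perp)\otimes v_i+O(x_{j+1}^2)+o(1)\qquad(j<i\le3).$$

Statement (P$_0$) holds with $\Theta^{(0)}=0$, by Duhamel's formula in (5), because $A,B=O(x_1^2)$.

### B. Transitions

Assume (P$_{j-1}$), with $j\in\{1,2,3\}$. By (5), (6) and the Arzelà–Ascoli theorem, along subsequences we have
$$\Theta(t_j+s)\to\bar\Theta(s),\qquad \Theta_i(t_j+s)/x_i(t_j)\to\Phi_i(s)\quad(j<i\le3),$$
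locally uniformly in $s\in\mathbb R$. The limit $\bar\Theta$ solves (1), and $\Phi_i$ solves (5) with the coefficients $\bar A,\bar B$ of $\bar\Theta$. By (P$_{j-1}$), as $s\to-\infty$,
$$\bar\Theta(s)=\Theta^{(j-1)}+e^{r_js}(\Xi_j\Pi_{j-1}^\perp)\otimes v_j+O(e^{2r_js}),$$
$$e^{-r_is}\Phi_i(s)\to(\Xi_i\Pi_{j-1}^\perp)\otimes v_i .$$

These conditions determine the limits uniquely. Indeed, the Hessian of $\mathcal L$ is at least $-\|(Z-WH)\Omega\|_{\rm op}$, which equals $-r_j$ at $\Theta^{(j-1)}$. So the difference $\Delta$ of two candidates for $\bar\Theta$ satisfies $\frac d{ds}\|\Delta\|\le(r_j+Ce^{r_js})\|\Delta\|$ for $s\le0$. Since $\Delta=O(e^{2r_js})$, it vanishes. The same argument, using $\mathcal K_i\succeq-r_i$, applies to $\Phi_i$. It therefore suffices to exhibit solutions with these asymptotics.

Consider one copy of block $j$ with one hidden dimension:
$$\dot a=(z_j-ah)^\top\Omega_jh,\qquad \dot h=a\,\Omega_j(z_j-ah).$$
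Its origin has a one-dimensional unstable manifold. Let $\phi(s)=(a,h)=e^{r_js}v_j+O(e^{2r_js})$ be a branch of it. Along this branch $a^2=\|h\|^2$, so $a$ stays positive. The only nonzero critical point with $a=\|h\|$ is $(\sqrt{\sigma_j},z_j/\sqrt{\sigma_j})$. The orbit is bounded and has smaller loss than the origin, so it converges to that point.

Take the singular value decomposition $\Xi_j\Pi_{j-1}^\perp=\sum_{m\le p_j}\kappa_mb_m\xi_m^\top$. Then
$$\bar\Theta(s)=\Theta^{(j-1)}+\sum_m(b_m\xi_m^\top)\otimes\phi\big(s+r_j^{-1}\log\kappa_m\big),$$
because the summands use mutually orthogonal directions and do not interact. We define $\Theta^{(j)}=\bar\Theta(+\infty)$.

The matrices $\bar A,\bar B$ vanish on $\operatorname{range}\Pi_j^\perp$ and have each $\xi_m$ as an eigenvector. Hence
$$\Phi_i(s)=e^{r_is}(\Xi_i\Pi_j^\perp)\otimes v_i+\sum_m(\Xi_i\xi_m\xi_m^\top)\otimes f_m(s).\tag{7}$$
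Here $f_m$ solves $\dot f_m=-K_i(\xi_m^\top\bar A\xi_m,\xi_m^\top\bar B\xi_m)f_m$, with $e^{-r_is}f_m(s)\to v_i$ as $s\to-\infty$. Such a solution exists because the two coefficients decay exponentially at $-\infty$.

The matrix $-K_i$ has nonnegative off-diagonal entries. Therefore **every entry of $f_m(s)$ is positive for all $s$**. This is why the cross terms survive the transition.

### C. Plateaus

Let $j\in\{1,2\}$. Fix a large $s$ and write
$$t'=t_j+s,\qquad \eta=\|\bar\Theta(s)-\Theta^{(j)}\|>0,\qquad \theta=\Theta_{\le j},\qquad x=x_{j+1}.$$
We can make $\eta$ arbitrarily small by increasing $s$. The constants in $C$ and $O(\cdot)$ do not depend on $s$, whereas $C_s$ may. Limits in $\delta$ are taken with $s$ fixed.

**Step 1: the learned blocks settle.** Let $E=Z_{\le j}-W_{\le j}H_{\le j}$. By (5) and (6),
$$\dot\theta=\mathcal M(E)\theta+O(x^2).\tag{8}$$
Thus $\tilde E=E\Omega^{1/2}$ satisfies $\frac d{dt}\tilde E=-\mathcal N_\theta\tilde E+O(x^2)$, where
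$$\mathcal N_\theta\tilde E=\tilde E\,\Omega^{1/2}H_{\le j}^\top H_{\le j}\Omega^{1/2}+W_{\le j}W_{\le j}^\top\tilde E\,\Omega .$$
This operator is self-adjoint. At $\Theta^{(j)}$, the matrix $W_{\le j}$ has full row rank, so the smallest eigenvalue $\lambda_j$ of the operator is positive.

Fix $\lambda\in(0,\lambda_j)$. While $\theta$ stays in a small ball around $\Theta^{(j)}$, we have
$$\|E\|+\|\dot\theta\|\le C\big(\eta e^{-\lambda(t-t')}+x^2\big),\qquad \|\theta-\Theta^{(j)}\|\le C(\eta+x^2).\tag{9}$$
The second bound follows by integrating the first. It keeps $\theta$ inside the ball on $[t',t_{j+1}-C]$, so (9) holds on that whole interval.

**Step 2: the learned blocks have nearly rank $\ell_j$.** Let $\varsigma_m(\cdot)$ denote the $m$-th singular value. Let $\hat\Pi$ project onto the top $\ell_j$ right singular vectors of $\Theta(t')$. Since $\Theta(t')\to\bar\Theta(s)$, we have $\hat\Pi\to\Pi_j$, and $\varsigma_{\ell_j}(\Theta(t'))$ is bounded below. We claim that
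$$\varsigma_{\ell_j+1}(\Theta(t'))\le C_s\,x(t').\tag{10}$$

We use a standard fact, obtained by passing to exterior powers. If $\dot\Psi=M(t)\Psi$ with $M$ symmetric, then $\varsigma_1(\Psi)\cdots\varsigma_m(\Psi)$ grows at a rate at most the sum of the top $m$ eigenvalues of $M(t)$.

Let $j=1$. On $[0,t']$ we have $\mathcal M(Z-WH)=\mathcal M(Z)+O(x_1^2)$, and the error has bounded integral. The top eigenvalues of $\mathcal M(Z)$ are $r_1$ with multiplicity $p$, then $r_2$, then $r_3$. Apply the fact to $\Theta$ with $m=p+1$ and $m=p+2$. At time $t'$, this gives
$$\varsigma_{p+1}\le C_sx_2,\qquad \varsigma_{p+1}\varsigma_{p+2}\le C_sx_2x_3 .$$
The first bound is (10).

Let $j=2$. Put $\Psi=\Theta\hat\Pi_{\rm old}^\perp$, where $\hat\Pi_{\rm old}$ is a projection constructed for $j=1$. Then $\dot\Psi=\mathcal M(Z-WH)\Psi$. By (6) and by (9) for $j=1$, the quantity $\|WH-Z^{(1)}\|$ has bounded integral from the old $t'$ to the new one. The top two eigenvalues of $\mathcal M(Z-Z^{(1)})$ are $r_2$ and $r_3$. So the bound $\varsigma_1(\Psi)\varsigma_2(\Psi)\le C_sx_2x_3$ persists until the new $t'$. Since $\Theta-\Psi$ has rank at most $p$, we have $\varsigma_m(\Psi)\ge\varsigma_{p+m}(\Theta)$. As $\varsigma_{p+1}(\Theta(t'))$ is bounded below, (10) follows.

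Now multiply (8) by $\hat\Pi^\perp$. By (9), $\int\|E\|\,dt\le C$, so Grönwall's inequality and (10) give
$$\|\theta(t)\hat\Pi^\perp\|\le\zeta(t):=C_s\,x(t')+Cx(t)^2.\tag{11}$$

**Step 3: the unlearned blocks.** Let $\hat A,\hat B$ be the matrices $A,B$ computed from $\theta\hat\Pi$ alone. By (6) and (11),
$$\dot\Theta_i=-\mathcal K_i(\hat A,\hat B)\Theta_i+O(\zeta x_i)\qquad(i>j).\tag{12}$$
The matrices $\hat A,\hat B$ vanish on $\operatorname{range}\hat\Pi^\perp$ and are uniformly positive definite on $\operatorname{range}\hat\Pi$. Apart from the error term, $\Theta_i\hat\Pi^\perp$ therefore evolves by $\mathcal M(Z_i)$, while $\Theta_i\hat\Pi$ grows at a rate uniformly below $r_i$. Moreover, $\int_{t'}^t\zeta=O(x^2)+o(1)$.

Duhamel's formula and (7) now give the second line of (P$_j$). The first line follows from (9), because $\eta$ is arbitrarily small. This completes the induction.

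### D. A Spectral Gap

On the second plateau, block 3 overlaps with both learned features. The next lemma ensures that its overlap with the first cannot disturb its overlap with the second.

**Lemma B.1.** $\lambda_2>\rho_{23}-\rho_{13}$.

*Proof.* Suppose $n_F>n_S$. Then $\sigma_1>\sigma_2$ and $\alpha_1=r_1>r_2\ge\alpha_2$. So $\rho_{13}\ge\rho_{23}$, which suffices.

Otherwise, rescale so that $n_S=\omega_S=1$; this multiplies all rates by a common factor. Write
$$r=r_1>1,\qquad y=\sigma_1<1,\qquad \sigma=\sigma_2=\sqrt{(1+y^2)/2}\in(y,1).$$
At $\Theta^{(2)}$, the operator $\mathcal N_\theta$ splits by rows and by column blocks. On the columns of block 1 it is at least $2r$. On the columns of block 2 it is at least
$$N=\operatorname{diag}(r,y)+\frac{1}{2\sigma}\begin{bmatrix}\sqrt{ry}\\1\end{bmatrix}\begin{bmatrix}\sqrt{ry}&1\end{bmatrix}.$$
For $\mu\le y$ we have $N\succ\mu I$. For $y<\mu<1$, computing the determinant shows that $N\succ\mu I$ exactly when
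$$2\sigma+\frac{ry}{r-\mu}<\frac1{\mu-y}.\tag{13}$$
Note that $ry=n_F\omega_F$.

Suppose $ry\ge1$. Then $\rho_{13}\ge0$ by (2). Also $\rho_{23}\le\sigma$, since $\sigma$ is a diagonal entry of $K_3(\alpha_2,\sigma_2)$. For $\mu=\sigma$, the identity $2\sigma^2=1+y^2$ reduces (13) to $r+y>2\sigma$. This holds because $r+y\ge1/y+y\ge2$. Hence $\lambda_2>\sigma\ge\rho_{23}-\rho_{13}$.

Suppose $ry<1$. Then $\rho_{23}<0$ by (2), and
$$\rho_{13}\ge\lambda_{\min}\begin{bmatrix}1&-1\\-1&0\end{bmatrix}>-\tfrac58 .$$
Take $\mu=5/8$. If $y<\mu$, the left side of (13) is at most $1.42+2.67y+0.71y^2$, and the right side is at least $1.6+2.56y+4y^2$. So (13) holds. Hence, for every $y$, $\lambda_2>5/8>\rho_{23}-\rho_{13}$. ∎

### E. Cross Terms

Let $j\in\{1,2\}$ and $i=j+1$. Fix $\tau\in(T_j,T_i)$ and put $t''=\tau\delta$. Write
$$\rho=\rho_{ji},\qquad \bar\rho=\min_{l\le j}\rho_{li},\qquad \zeta''=\zeta(t'')=o(x(t'')).$$
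We choose $\lambda$ in (9) so that $\lambda+\bar\rho>\rho$. This is automatic for $j=1$, and it is possible for $j=2$ by Lemma B.1.

**An exact reference point.** Let $\chi=\eta e^{-\lambda(t''-t')}+\zeta''$ and $[W';H'^\top]=\theta(t'')\hat\Pi$. By (9), (11) and the conservation law,
$$W'H'=Z_{\le j}+O(\chi),\qquad W'^\top W'=H'H'^\top+O(\chi).$$
Hence $(W'W'^\top)^2=\Sigma^2+O(\chi)$, where $\Sigma$ is diagonal with entry $\sigma_l$ on block $l$. Let $Q$ be the polar factor of $W'$, so that $QQ^\top=I$ and $Q^\top Q=\hat\Pi$. Then
$$W'=\Sigma^{1/2}Q+O(\chi),\qquad H'=Q^\top\Sigma^{-1/2}Z_{\le j}+O(\chi).\tag{14}$$

Call the leading terms of (14) the reference point. There, each row of $Q$ belonging to block $l$ is an eigenvector of $A$ and $B$, with eigenvalues $\alpha_l$ and $\sigma_l$. By (9), the last $p_j$ rows of $Q$ equal $\sum_mb_m\xi_m^\top+O(\eta)$. Also by (9), for $t\in[t',t'']$, the matrix $\theta(t)$ is within $O(\eta e^{-\lambda(t-t')}+\zeta'')$ of the reference point.

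**Evolution of the overlap.** Put $X=\Theta_iQ^\top$. On $[t',t'']$, equation (12) becomes
$$\dot X=-\mathcal K X+O\big(\eta e^{-\lambda(t-t')}\|X\|+\zeta''x(t)\big),$$
where the constant operator $\mathcal K$ acts as $K_i(\alpha_l,\sigma_l)$ on the columns belonging to block $l$. Since $\bar\rho>-r_i$, Grönwall's inequality gives
$$\|X(t)\|\le Ce^{-\bar\rho(t-t')}\|X(t')\|+C\zeta''x(t).\tag{15}$$
Let $X_*$ consist of the last $p_j$ columns of $X$, and let $K=K_i(\alpha_j,\sigma_j)$ act on each copy. Insert (15) into Duhamel's formula and use $\lambda+\bar\rho>\rho$. This yields
$$X_*(t'')=e^{-K(t''-t')}X_*(t')+O\big(\eta e^{-\rho(t''-t')}\|X(t')\|\big)+o\big(x(t'')^2\big).\tag{16}$$

**The leading term does not cancel.** Let $L=\|\Phi_i(s)\Pi_j\|$, which is positive almost surely. By (7), for large $\delta$, we have $\|X(t')\|\le2L\,x(t_j)$ and
$$X_*(t')/x(t_j)=\sum_m(\Xi_i\xi_mb_m^\top)\otimes f_m(s)+O(\eta L).$$
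Let $g$ be the positive unit eigenvector of $K$ for $\rho$. Then $e^{-K(t''-t')}=e^{-\rho(t''-t')}(gg^\top+o(1))$. Define
$$J=\sum_m\langle g,f_m(s)\rangle\,\Xi_i\xi_mb_m^\top .$$
Each $f_m(s)$ is positive, so $\langle g,f_m(s)\rangle\ge g_{\min}\|f_m(s)\|$, where $g_{\min}$ is the smallest entry of $g$. Hence $\|J\|\ge g_{\min}L$, and (16) becomes
$$X_*(t'')=x(t_j)e^{-\rho(t''-t')}\big(J\otimes g+O(\eta\|J\|)\big)+o\big(x(t'')^2\big).$$

**Back to the logits.** By (11) and (14), up to errors $O(\chi\|X\|+\zeta''x)$:

- for $j=1$, $W_1h_S$ is $\sqrt{\sigma_1}$ times the transposed $h_S$-row of $X_*$;
- for $j=2$, $W_3h_S$ is $\sqrt{n_S/(2\sigma_2)}$ times the $W_3$-part of $X_*$.

By (15), these errors are absorbed into those of (16). Put $m_j=x_{j+1}(t_j)e^{-\rho_{j,j+1}(t''-t_j)}$. For small $\eta$, we obtain at time $t''$
$$W_1h_S=m_1\psi_1+o(x_2^2)\quad(j=1),\qquad W_3h_S=m_2\psi_2+o(x_3^2)\quad(j=2).\tag{17}$$
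The norms $\|\psi_j\|$ are bounded above and away from zero as $\delta\to\infty$. The direction of $\psi_2$ is within $O(\eta)$ of the direction of $\Xi_3\Pi_1^\perp\Xi_2^\top$. Finally, definition (3) gives
$$m_j/x_{j+1}^2=\exp\big(\delta(2r_{j+1}+\rho_{j,j+1})(\tau_j-\tau)\big).\tag{18}$$

### F. Reading Off the Predictions

Consider the two matrices
$$\Gamma_F=U_F\Xi_1\Xi_1^\top U_F^\top,\qquad \Gamma_S=U_S\Xi_3\Pi_2^\perp\Xi_3^\top U_S^\top .$$
Restricted to their groups, they have the law in Lemma IV.3 with $m=k/2$, and with $\nu=d$ and $\nu=d-k/2$ respectively. We work on the event that the lemma's conclusion holds for both. This event has the probability stated in the theorem. Let $c^*$ be the almost surely unique maximizer over $S$ of the vector $-U_S\Xi_3\Pi_1^\perp\Xi_2^\top$.

In the original coordinates,
$$W=U_FW_1+uw^\top+U_SW_3+\mathbf 1W_4/\sqrt k .$$
The last term does not affect predictions. An example of class $c\in F$ has feature $h=H_1U_F^\top e_c/\sqrt{n_F}+O(x_2)$. An example of class $c\in S$ has feature
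$$h=-\frac{h_S}{\sqrt{n_Sk/2}}+\frac{H_3U_S^\top e_c}{\sqrt{n_S}}+O(e^{-\delta}).\tag{19}$$
Comparisons between classes in $S$ depend only on $U_SW_3h$. Below, $C_1,C_2$ denote positive constants that may change from line to line.

**Case $\tau<T_1$.** By (P$_0$), an example of class $c\in F$ has logits $x_1^2(C_1\Gamma_Fe_c+o(1))$, so it is correct. An example from $S$ has logits
$$x_1x_2\big(-C_2U_F\Xi_1\Xi_2^\top+o(1)\big).$$
The leading vector is nonzero, has zero sum and is supported on $F$. Its maximum therefore lies in $F$.

**Case $T_1<\tau<T_2$.** The logits tend to $Z^{(1)}=U_FU_F^\top Y$, so the examples from $F$ are correct. Since $2r_2-r_3\ge r_1$, we have $x_3=o(x_2^2)$. By (P$_1$), $w^\top h_S/x_2^2$ has a positive limit. So (17) and (19) show that an example from $S$ has logits
$$-C_1m_1U_F\psi_1-C_2x_2^2\,u+o(x_2^2).$$
By (18), the first term dominates when $\tau<\tau_1$, and the maximum lies in $F$. The second term dominates when $\tau>\tau_1$, and the maximum lies in $S$. In the latter case, (P$_1$) gives
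$$U_SW_3h=x_2x_3\big(-C_1U_S\Xi_3\Pi_1^\perp\Xi_2^\top+o(1)\big),$$
so the example is assigned to $c^*$.

**Case $T_2<\tau<T_3$.** The logits tend to $Z^{(2)}=(U_FU_F^\top+uu^\top)Y$. So the examples from $F$ are correct, and those from $S$ are assigned within $S$. By (P$_2$), (17) and (19), an example of class $c\in S$ has
$$U_SW_3h=-C_1m_2U_S\psi_2+C_2x_3^2\,\Gamma_Se_c+o(x_3^2).$$
By (18), the first term dominates when $\tau<\tau_2$. For small enough $\eta$, its maximizer is $c^*$. The second term dominates when $\tau>\tau_2$, and its maximizer is $c$.

**Case $\tau>T_3$.** By part B with $j=3$, the loss at time $t_3+s$ tends to $\mathcal L(\bar\Theta(s))$. This in turn tends to zero as $s\to\infty$. The loss is nonincreasing, so the logits at time $\tau\delta$ tend to $Z$, and every example is correct.

This proves Theorem IV.1. ∎
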